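\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\tilde H^s(\Omega)}
\newcommand{\tr}{\operatorname{tr}}

\title{Sparse control of fractional semilinear PDEs:\\ upper and lower bounds for support recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two finite element schemes are known to approximate sparse optimal controls of fractional semilinear PDEs with order $\min\{2s,1\}$ in $L^2$, up to logarithms. We ask whether they also locate the set where the control acts. For real analytic data, we prove that the adjoint state meets the sparsity threshold with a finite maximal order $m$. The proof rests on a unique continuation principle for nonlinear nonlocal systems in which only one component vanishes. If the known $L^2$ bounds hold and the discrete states are uniformly bounded, the support is then recovered in measure with every order below $\min\{2s,1\}/m$. On every convex polytope and for every even $m>1/\min\{2s,1\}$, we construct an analytic target for which the error is of exact order $h^{1/m}$. The exponent is thus sharp for $s\ge\frac12$ and even $m$. For $C^\infty$ data, recovery can be arbitrarily slow. If the regularization parameter is large, the discrete controls can even act on nearly the whole domain while the exact control acts on an arbitrarily small set.
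\end{abstract}

\section{Introduction}

Fix $s\in(0,1)$, an integer $d\ge2$, and a bounded connected Lipschitz domain $\Omega\subset\R^d$. Given $\lambda,\mu>0$ and $\alpha<0<\beta$, we consider the minimization of
\begin{equation}\label{eq:J}
J(u,q):=\int_\Omega L(x,u)\,dx+\frac\lambda2\|q\|_{L^2(\Omega)}^2+\mu\|q\|_{L^1(\Omega)}
\end{equation}
under the \emph{state equation} and the \emph{control constraints}
\begin{equation}\label{eq:state}
(-\Delta)^su+a(\cdot,u)=q\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^d\setminus\Omega,\qquad \alpha\le q\le\beta .
\end{equation}
Here $(-\Delta)^s$ is the integral fractional Laplacian. The hypotheses on $a$ and $L$ are listed in section~\ref{sec:assumptions}.

Bersetche, Fuica, Ot\'arola, and Quero \cite{BFOQ} analyzed a fully discrete and a semidiscrete scheme for this problem on quasi-uniform meshes of a Lipschitz polytope. Under a second order condition and a uniform bound on the discrete states, they proved that a locally optimal control $\bar q$ and its subgradient are approximated in $L^2(\Omega)$ with order $2\gamma$, up to logarithms, where
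\[
\gamma:=\min\{s,\tfrac12\}.
\]
A main reason for using the $L^1$ term is to decide where actuators should be placed \cite{Stadler}. One would therefore like to strengthen these results to a bound on the measure of the symmetric difference
\[
\Delta_h:=\{\bar q\neq0\}\,\triangle\,\{\bar q_h\neq0\},
\]
where $\bar q_h$ is the discrete control. We study how far this is possible. Since $\{\bar q\ne0\}=\{|\bar p|>\mu\}$, with $\bar p$ the adjoint state, the answer depends on how $|\bar p|$ meets the level $\mu$. Our results cover both schemes.

\begin{enumerate}
\item \emph{Finite order of contact.} If $a$ and $L$ are also real analytic, then $|\bar p|-\mu$ vanishes to at most some finite order $m$ at each of its zeros, and
\begin{equation}\label{eq:structure}
\big|\{x\in\Omega:\ ||\bar p(x)|-\mu|\le t\}\big|\le C_\varepsilon t^{1/m-\varepsilon}\qquad\forall t\in(0,1),\ \varepsilon>0 .
\end{equation}
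This holds at every stationary point, without genericity or second order assumptions (Theorem~\ref{thm:switch}).

\item \emph{Upper bound.} For such data, the $L^2$ error bounds of \cite{BFOQ} and the uniform bound on the discrete states imply $|\Delta_h|\le C_\varepsilon h^{2\gamma/m-\varepsilon}$ (Theorem~\ref{thm:upper}).

\item \emph{Lower bounds.} On every convex polytope and for every even $m>1/(2\gamma)$, there is a linear--quadratic problem with analytic data, order of contact $m$, and $|\Delta_h|\simeq h^{1/m}$. With $C^\infty$ data, $|\Delta_h|$ can decay arbitrarily slowly, and for large $\lambda$ it can stay arbitrarily close to $|\Omega|$ (Theorem~\ref{thm:lower}).
\end{enumerate}

Hence, for no $s$ is there a positive rate that holds for all analytic data. The upper and lower exponents agree when $s\ge\frac12$ and $m$ is even. For $s<\frac12$ we do not close the gap between $2s/m$ and $1/m$, and we prove no lower bound for odd $m$.

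For $s=1$, error estimates for sparse controls were obtained in \cite{WW,CHW}. Inequalities of the type \eqref{eq:structure} are used as \emph{hypotheses} in the analysis of bang-bang problems \cite{WW,DH}. The idea of combining such nondegeneracy with an error bound to locate a free boundary in measure is classical; see \cite{Nochetto}.

For $s\in(0,1)$, we know of no earlier estimate of $|\Delta_h|$. The closest results behind \eqref{eq:structure} are the unique continuation theorems for fractional equations in \cite{FF,Ruland,Seo,GR,Prasad}. They concern homogeneous equations or inequalities for the function that vanishes, and they do not apply here. Indeed, the equation for $\bar p-\mu$ has a source that depends on the state, and the state neither vanishes nor is known to be analytic. We use the Riesz kernel with its Taylor polynomial removed, as in \cite{Sawyer,JK,Seo}. The new step is to sum the resulting Carleman estimates into a Banach algebra norm, so that the method of majorants applies to the nonlinear system. Our interior finite element estimates follow the approach of \cite{BLN,FKM}. For the lower bounds we determine, in addition, the sign of the error that the boundary singularity produces in the interior.

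Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:systems} treats unique continuation for semilinear systems, and section~\ref{sec:ocp} applies it to the control problem. The upper bound is derived in section~\ref{sec:fem}, and the examples are constructed in section~\ref{sec:examples}.

\section{Notation and preliminary remarks}\label{sec:prelim}

\subsection{Notation}

The inner product and norm of $L^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Functions on $\Omega$ are extended by zero. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $h$ and of the other running parameters, and $A\simeq B$ if $A\lesssim B\lesssim A$. The notation $A\lesssim h^{t-}$ means that $A\le C_\varepsilon h^{t-\varepsilon}$ for every $\varepsilon>0$ and all small $h$. Analytic always means real analytic.

A function $w$ has \emph{order} $m$ at $x_0$ if $w(x_0+x)=Q(x)+o(|x|^m)$ for a homogeneous polynomial $Q\ne0$ of degree $m$. It is \emph{flat} at $x_0$ if $w(x_0+x)=O(|x|^k)$ for all $k$.

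\subsection{Function spaces and the solution operator}

The space $\Hs$ consists of the functions in $H^s(\R^d)$ that vanish outside $\Omega$. With $C(d,s)$ the usual normalization constant, we set
\[
\A(u,v):=\frac{C(d,s)}2\iint_{\R^d\times\R^d}\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{d+2s}}\,dx\,dy,\qquad \|v\|_s^2:=\A(v,v).
\]
We define $\G f\in\Hs$ by $\A(\G f,v)=(f,v)$ for all $v\in\Hs$. The Riesz kernels $\mathfrak g_t(x)=c_{d,t}|x|^{t-d}$ satisfy $\mathfrak g_t*\mathfrak g_{t'}=\mathfrak g_{t+t'}$ for $t+t'<d$, and $\mathfrak g_{2s}$ is the fundamental solution of $(-\Delta)^s$. We use the following standard facts; see \cite{Landkof,BB,RS14}.

\begin{itemize}
\item[(P.1)] The kernel of $\G$ is symmetric and lies between $0$ and $\mathfrak g_{2s}(x-y)$. If $f\in L^{\mathfrak r}(\Omega)$ with $\mathfrak r>d/2s$, then $\G f\in C(\R^d)$.
\item[(P.2)] Let $v\in\Hs$. If $(-\Delta)^sv=f\in L^\infty(B)$ in a ball $B$, then $v-\mathfrak g_{2s}*(1_Bf)$ is analytic in $B$. Moreover, $v$ is smooth (analytic) in an open set if and only if $(-\Delta)^sv$ is.
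\item[(P.3)] Let $v\in\Hs$ be bounded and let $t\ge0$. If $(-\Delta)^sv\in C^t_{\rm loc}(\Omega)$, then $v\in C^{t'}_{\rm loc}(\Omega)$ for all $t'<t+2s$.
\end{itemize}

\subsection{Assumptions}\label{sec:assumptions}

\begin{itemize}
\item[(A)] $a$ and $L$ are Carath\'eodory functions of class $C^3$ and $C^2$ in $u$, respectively, with $\partial_ua\ge0$ and $L(\cdot,0)\in L^1(\Omega)$. The functions $a(\cdot,0)$ and $\partial_uL(\cdot,0)$ lie in $L^2(\Omega)\cap L^{\mathfrak r}(\Omega)$ for some $\mathfrak r>d/2s$. The derivatives $\partial_u^ia$, $1\le i\le3$, and $\partial_u^2L$ are bounded on $\Omega\times[-M,M]$ for every $M$.
\item[(B)] $a$ and $L$ are analytic in $\Omega\times\R$.
\end{itemize}
Assumption (A) implies the standing hypotheses of \cite[section 2.4]{BFOQ}. Assumption (B) imposes nothing at $\partial\Omega$. Both hold for $a=u^3$ and $L=\frac12(u-u_\Omega)^2$ with $u_\Omega$ bounded and analytic in $\Omega$.

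\section{Fractional semilinear systems}\label{sec:systems}

This section is devoted to the following result.

\begin{theorem}[finite order and sublevel sets]\label{thm:ucp}
Let $\mathbf F:\Omega\times\R^n\to\R^n$ be analytic, let $c\neq0$, and let $\Lambda\ge0$. Suppose that $\mathbf v\in[\Hs\cap C(\R^d)]^n$ and a measurable function $\mathbf f$ satisfy
\[
(-\Delta)^s\mathbf v=\mathbf F(\cdot,\mathbf v)+\mathbf f,\qquad |\mathbf f|\le\Lambda|v_1-c|\qquad\text{in }\Omega .
\]
Then $w:=v_1-c$ has finite order at each of its zeros, and these orders are bounded. If $m\ge1$ is an upper bound for them, then $|\{x\in\Omega:|w(x)|\le t\}|\lesssim t^{1/m-}$.
\end{theorem}

Throughout the section we put
\[
\sigma:=s/2\in(0,\tfrac12),\qquad\theta:=\sigma/2,\qquad B:=B_1(0),\qquad \I_Xf:=\mathfrak g_\sigma*(1_Xf),\qquad\I:=\I_B .
\]
We write $\|\cdot\|_*$ for the norm of $L^2(\R^d,|x|^{-d}dx)$. If $f=\sum_{j<k}f_j+O(|x|^k)$ at the origin, with $f_j$ a homogeneous polynomial of degree $j$, we set $R_kf:=f-\sum_{j<k}f_j$. In particular, $R_0f=f$.

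\subsection{Kernel estimates}

For $y\ne0$, let $K_k(\cdot,y):=R_k[\mathfrak g_\sigma(\cdot-y)]$. Part (iii) below is a Carleman estimate of the type used in \cite{JK}. We include a proof of the form that we need.

\begin{lemma}[kernel estimates]\label{lem:kernel}
Let $k\ge0$. The following hold, with $C=C(d,\sigma)$ independent of $k$.
\begin{itemize}
\item[(i)] $|K_k(x,y)|\le C(|x|/|y|)^k\big[(k+1)^d|y|^{\sigma-d}+|x-y|^{\sigma-d}\big]$.
\item[(ii)] If $k-1<t+\sigma<k$, then $\int_{\R^d}|K_k(x,y)||y|^t\,dy=C_t|x|^{t+\sigma}$ with $C_t<\infty$.
\item[(iii)] $\big\||x|^{\theta-k}\int_{\R^d}K_k(x,y)\varphi(y)\,dy\big\|_*\le C\big\||x|^{3\theta-k}\varphi\big\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The case $k=0$ is trivial. Let $k\ge1$ and $\varrho=|x|/|y|$. By the Gegenbauer expansion, the $j$th Taylor term of $|x-y|^{\sigma-d}$ has modulus at most $(j+1)^{d-1}\varrho^j|y|^{\sigma-d}$. If $\varrho\le k/(k+1)$, we sum the tail and use
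\[
\sum_{j\ge k}(j+1)^{d-1}\varrho^j\le\varrho^k\sum_{i\ge0}(k+1+i)^{d-1}e^{-i/(k+1)}\le C(k+1)^d\varrho^k .
\]
Otherwise $\varrho^j\le e\varrho^k$ for $0\le j\le k$, and we estimate the kernel and its first $k$ Taylor terms separately.

(ii) For fixed $x\neq0$, we have $K_k=O(|y|^{\sigma-d-k})$ at infinity and $K_k=O(|y|^{\sigma-d-k+1})$ at the origin. So the integral converges, and its form follows by scaling and rotation.

(iii) Conjugate the operator by the two weights and pass to the variables $(\log|x|,x/|x|)$. By (ii), the result has an integrable kernel. It is a convolution in the first variable and commutes with rotations. It is therefore diagonalized by the Fourier transform and the spherical harmonics $Y_l$. Its multipliers are the numbers $\mathfrak m_l(z)$, with $\operatorname{Re}z=k-3\theta$, defined by
\[
\int_{\R^d}K_k(x,y)|y|^zY_l(y/|y|)\,dy=\mathfrak m_l(z)Y_l(x),\qquad|x|=1 .
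\]
For $k=0$ and $-1<\operatorname{Re}z+\sigma<0$, the classical formula for Riesz potentials of homogeneous functions (see, e.g., \cite{DKK}) gives
\[
\mathfrak m_l(z)=2^{-\sigma}\frac{\Gamma(\zeta_1)}{\Gamma(\zeta_1+\theta)}\frac{\Gamma(\zeta_2)}{\Gamma(\zeta_2+\theta)},\qquad \zeta_1=\frac{l-z-\sigma}2,\quad\zeta_2=\frac{l+z+d}2 .
\]
The formula persists for $k\ge1$ by meromorphic continuation. To see this, split the integral at $|y|=2$. The $j$th Taylor term has radial part $r^{z+\sigma-j-1}$. Its integral over $(2,\infty)$ for $\operatorname{Re}z+\sigma<j$, and minus its integral over $(0,2)$ for $\operatorname{Re}z+\sigma>j$, are given by the same meromorphic function of $z$.

On the line $\operatorname{Re}z=k-3\theta$ we have $\operatorname{Re}\zeta_1=(l-k+\theta)/2$ and $\operatorname{Re}\zeta_2>\frac12$. Both points are thus at distance at least $\theta/2$ from the poles of $\Gamma$. On that set, $\Gamma(\zeta)/\Gamma(\zeta+\theta)$ is bounded by the Stirling and reflection formulas.
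\end{proof}

\subsection{Pointwise expansions}

We first lower the order of the system. Fix a zero $x_0$ of $w$ and a ball $B_*=B_{4R}(x_0)\Subset\Omega$. Define
\[
\mathbf v^1=\I_{B_*}[\mathbf F(\cdot,\mathbf v)+\mathbf f],\qquad \mathbf v^2=\I_{B_*}\mathbf v^1,\qquad\mathbf v^3=\I_{B_*}\mathbf v^2 .
\]
Riesz potentials of functions supported outside $B_*$ are analytic in $B_*$. Since $4\sigma=2s$, the semigroup property and (P.2) show that $\mathbf v-\I_{B_*}\mathbf v^3$ is analytic in $B_*$. Collect $w,v_2,\dots,v_n,\mathbf v^1,\mathbf v^2,\mathbf v^3$ in a vector $\mathbf u$ with $u_1=w$. Keeping the letters $\mathbf F$ and $\mathbf f$ for the enlarged system, we obtain
\[
\mathbf u=\I_{B_*}[\mathbf F(\cdot,\mathbf u)+\mathbf f]+\mathbf g,\qquad|\mathbf f|\le\Lambda|u_1|,\qquad\mathbf g\text{ analytic in }B_* .
\]

Let $x_1\in B_R(x_0)$ and $0<\ell\le\ell_0$, with $\ell_0\le R$ small. Then $\mathbf U(x):=\mathbf u(x_1+\ell x)$ satisfies
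\begin{equation}\label{eq:scaled}
\mathbf U=\ell^\sigma\I\big[\mathbf F(x_1+\ell x,\mathbf U)+\tilde{\mathbf f}\big]+\mathbf G,\qquad|\tilde{\mathbf f}|\le\Lambda|U_1|\qquad\text{in }B .
\end{equation}
Here $\mathbf G$ is the sum of $\mathbf g(x_1+\ell x)$ and of $\ell^\sigma$ times the potential of a uniformly bounded function with compact support in $\{|y|\ge1\}$. We apply Cauchy's estimates to the first summand. To the second we apply Lemma~\ref{lem:kernel}(i), using $|y|^{-k}\le|y|^{-1}$ and $\sigma<1$. This gives
\begin{equation}\label{eq:G}
|\mathbf G(0)-\mathbf U(0)|\le C\ell^\sigma,\qquad|R_k\mathbf G(x)|\le C\ell^\sigma(k+1)^d|x|^k\quad(x\in B,\ k\ge1),
\end{equation}
with $C$ independent of $x_1$, $\ell$, and $k$.

The next lemma is a variant of the pointwise theory of Calder\'on and Zygmund \cite{CZ}.

\begin{lemma}[polynomial approximation]\label{lem:poly}
Let $\kappa\ge0$ with $\kappa+\sigma\notin\mathbb N$, and let $0\le r\le1$. If $|U_1(x)|\le(|x|+r)^\kappa$ in $B$, then there is a polynomial $\mathbf Q$ of degree less than $\kappa+\sigma$ such that
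\[
|\mathbf U(x)-\mathbf Q(x)|\le C(|x|+r)^{\kappa+\sigma}\qquad\forall x\in B .
\]
The constant does not depend on $x_1$, $\ell$, or $r$.
\end{lemma}

\begin{proof}
Write $f\in\mathcal T(t)$ if $f=Q+O((|x|+r)^t)$ in $B$ with $\deg Q<t$, where the coefficients and the implied constant are bounded uniformly in $x_1,\ell,r$. These classes decrease with $t$. We have $\mathbf U\in\mathcal T(0)$, and $\mathbf G\in\mathcal T(t)$ for all $t$ by \eqref{eq:G}.

If $t+\sigma\notin\mathbb N$, then $\I$ maps $\mathcal T(t)$ into $\mathcal T(t+\sigma)$. Indeed, $\I Q$ is bounded, and it is smooth near the origin. The part of $f-Q$ in $B_r(0)$ has a potential of size $O(r^{t+\sigma})$. The remaining part is $O(|y|^t)$. By Lemma~\ref{lem:kernel}(ii), its potential is a polynomial plus $O(|x|^{t+\sigma})$. The coefficients of degree $j<t+\sigma$ are bounded by a multiple of $\int_B|y|^{t+\sigma-d-j}dy$.

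If $\mathbf U\in\mathcal T(t)$ with $t\le\kappa$, the bracket in \eqref{eq:scaled} lies in $\mathcal T(t)$ by Taylor's formula and the bound on $\tilde{\mathbf f}$. Hence $\mathbf U\in\mathcal T(t')$ for every $t'<t+\sigma$. Finitely many steps give $\mathbf U\in\mathcal T(\kappa)$, and one more gives the assertion.
\end{proof}

We apply the lemma with $r=0$, $x_1=x_0$, and small $\ell$. Let $\kappa_*$ be the supremum of the $\kappa\ge0$ for which $w(x_0+x)=O(|x|^\kappa)$. If $\kappa_*<\infty$, choose such a $\kappa$ with $\kappa_*<\kappa+\sigma\notin\mathbb N$. Then $Q_1\neq0$, so $w$ has finite order at $x_0$. We have obtained the following alternative:
\begin{equation}\label{eq:alt}
\begin{gathered}
\text{either $w$ has finite order at $x_0$,}\\
\text{or $w$ is flat at $x_0$ and $\mathbf u$ has expansions of all orders there.}
\end{gathered}
\end{equation}

\subsection{Unique continuation}

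Let $\mathscr X_N$ be the space of bounded measurable functions on $B$ with an expansion $f=\sum_{j<N}f_j+O(|x|^N)$. For $0\le k\le N$ and $0\le\rho\le\frac12$, define
\begin{gather*}
\mathsf a_k(f):=\sup_{0<|x|<1}|x|^{-k}|R_kf(x)|,\qquad\mathsf b_k(f):=\big\|1_B|x|^{\theta-k}R_kf\big\|_*,\\
\mathsf c_k(f):=\mathsf a_k(f)+(k+1)^d\,\mathsf b_k(f),\qquad\|f\|_{N,\rho}:=\sum_{k=0}^N\rho^k\mathsf c_k(f).
\end{gather*}
For $\rho>0$ this is a complete norm on $\mathscr X_N$. Clearly $\mathsf b_k\le C\mathsf a_k$. Letting $x\to0$, and using $f_j=R_jf-R_{j+1}f$, we also find
\begin{equation}\label{eq:coeff}
\|f_j\|_{L^\infty(\partial B)}\le\mathsf a_j(f),\qquad\|f_j\|_{L^2(\partial B)}\le\mathsf b_j(f)+\mathsf b_{j+1}(f)\qquad(j<N).
\end{equation}
The quantities $\mathsf a_k$ control products, but $\I$ loses a power of $k$ on them. On the $\mathsf b_k$ there is no such loss. Their combination has both properties.

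\begin{lemma}[an algebra of Carleman norms]\label{lem:algebra}
There is a constant $C$, independent of $N$ and $\rho$, such that
\[
\|fg\|_{N,\rho}\le2^{d+1}\|f\|_{N,\rho}\|g\|_{N,\rho},\qquad\|\I f\|_{N,\rho}\le C\|f\|_{N,\rho}\qquad\forall f,g\in\mathscr X_N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} With $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$, we have
\[
R_k(fg)=\sum_{j<k_1}f_jR_{k-j}g+\sum_{j<k_2}g_jR_{k-j}f+R_{k_1}f\,R_{k_2}g .
\]
In each product the first factor has an index $j\le k/2$, and we bound it by $\mathsf a_j|x|^j$. Since $k+1\le2(k-j+1)$, it follows that
\[
\mathsf c_k(fg)\le2^d\sum_{j\le k/2}\big[\mathsf a_j(f)\mathsf c_{k-j}(g)+\mathsf a_j(g)\mathsf c_{k-j}(f)\big].
\]
Multiplying by $\rho^k$ and summing proves the first inequality.

\emph{Step 2.} Let $\varphi_k:=1_Bf-\sum_{j<k}f_j$, a function on all of $\R^d$. We claim that
\begin{equation}\label{eq:rep}
R_k\I f(x)=\int_{\R^d}K_k(x,y)\varphi_k(y)\,dy\qquad(x\in B,\ k\le N).
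\end{equation}
The function $\int_BK_k(x,y)R_kf(y)\,dy$ differs from $\I R_kf$ by a polynomial of degree less than $k$, and it is $O(|x|^k)$ by Lemma~\ref{lem:kernel}(i). So it equals $R_k\I R_kf$. For $j<k$ and $t>1$, homogeneity gives $\I_{B_t(0)}f_j(x)=t^{j+\sigma}(\I f_j)(x/t)$. Hence
\[
R_k\I f_j(x)+\int_{1<|y|<t}K_k(x,y)f_j(y)\,dy=R_k\I_{B_t(0)}f_j(x)=O(t^{j+\sigma-k}).
\]
Letting $t\to\infty$ and summing over $j$ proves \eqref{eq:rep}.

\emph{Step 3.} Since $3\theta<1$, \eqref{eq:coeff} and the Cauchy--Schwarz inequality yield
\[
\big\||y|^{3\theta-k}\varphi_k\big\|_*+\int_{\R^d}|y|^{\sigma-d-k}|\varphi_k|\,dy\le C\Big(\mathsf b_k(f)+\sum_{j<k}\|f_j\|_{L^2(\partial B)}\Big)\le C\sum_{j\le k}\mathsf b_j(f).
\]
Moreover, $|y|^{-k}|\varphi_k(y)|\le\min\{1,|y|^{-1}\}\sum_{j\le k}\mathsf a_j(f)$. Parts (iii) and (i) of Lemma~\ref{lem:kernel}, applied to \eqref{eq:rep}, now give
\[
\mathsf b_k(\I f)\le C\sum_{j\le k}\mathsf b_j(f),\qquad\mathsf a_k(\I f)\le C\sum_{j\le k}\big[\mathsf a_j(f)+(k+1)^d\mathsf b_j(f)\big].
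\]
As $k+1\le(k-j+1)(j+1)$, we conclude that $\mathsf c_k(\I f)\le C\sum_{j\le k}(k-j+1)^d\mathsf c_j(f)$. The second inequality follows because $\sum_i2^{-i}(i+1)^d<\infty$.
\end{proof}

\begin{proposition}[strong unique continuation]\label{pro:sucp}
If $w$ is flat at $x_0$, then $w=0$ near $x_0$.
\end{proposition}

\begin{proof}
Take $x_1=x_0$ and put $\mathbf V=\mathbf U-\mathbf U(0)$, so that $V_1=U_1$. By \eqref{eq:alt}, $\mathbf V\in\mathscr X_N$ for every $N$. Both $V_1$ and $\tilde{\mathbf f}$ are flat, so they coincide with all their remainders. The pointwise bound in \eqref{eq:scaled} therefore implies $\|\tilde{\mathbf f}\|_{N,\rho}\le C\|\mathbf V\|_{N,\rho}$.

Insert $\ell x$ and $\mathbf V$ in the power series of $\mathbf F$ at $(x_0,\mathbf u(x_0))$. We have $\|\ell x\|_{N,\rho}\le C\ell$. By Lemma~\ref{lem:algebra}, there is thus $\epsilon_*>0$ such that $\|\mathbf F(x_0+\ell x,\mathbf U)\|_{N,\rho}\le C$ whenever $\ell\le\epsilon_*$ and $\|\mathbf V\|_{N,\rho}\le\epsilon_*$. Furthermore, \eqref{eq:G} gives $\|\mathbf G-\mathbf U(0)\|_{N,\rho}\le C\ell^\sigma$. From \eqref{eq:scaled} and Lemma~\ref{lem:algebra} we deduce
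\[
\|\mathbf V\|_{N,\rho}\le\epsilon_*\quad\Longrightarrow\quad\|\mathbf V\|_{N,\rho}\le C_*\ell^\sigma ,
\]
where $\epsilon_*$ and $C_*$ do not depend on $N$, $\rho$, or $\ell$. For $\rho=0$ the conclusion holds unconditionally, after enlarging $C_*$, since $\|\mathbf V\|_{L^\infty(B)}\le C\ell^\sigma$.

Fix $\ell$ with $C_*\ell^\sigma\le\epsilon_*/2$. The continuous function $\rho\mapsto\|\mathbf V\|_{N,\rho}$ starts in $[0,\epsilon_*/2]$ and avoids $(\epsilon_*/2,\epsilon_*]$. Hence $\|\mathbf V\|_{N,1/2}\le\epsilon_*$. In particular, $|U_1(x)|\le\epsilon_*(2|x|)^N$ for all $N$, so $U_1=0$ in $B_{1/2}(0)$.
\end{proof}

\subsection{Sublevel sets}

\begin{proof}[Proof of Theorem~\ref{thm:ucp}]
\emph{Step 1.} The zero set of $w$ is a compact subset of $\Omega$, because $v_1$ is continuous and $c\ne0$. Suppose that its interior $\mathcal O$ is nonempty. As $\Omega$ is connected, some ball contained in $\mathcal O$ has a boundary point $x_0\in\Omega\setminus\mathcal O$. By Proposition~\ref{pro:sucp} and \eqref{eq:alt}, $w$ has finite order at $x_0$. Its leading polynomial then vanishes on a half-space, which is impossible. Hence $\mathcal O=\emptyset$, and $w$ has finite order at every zero.

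\emph{Step 2.} Let $x_0$ be a zero of order at most $m$. Put $\kappa=m+\frac12$, $\eta=\sigma/\kappa$, and
\[
\omega(x,r):=\sup_{B_r(x)}|w|,\qquad\psi(x,r):=r^{-\kappa}\omega(x,r).
\]
Suppose that $x\in B_R(x_0)$, $r\le\ell_0$, and $H\ge1$ satisfy
\begin{equation}\label{eq:good}
\psi(x,t)\le H\psi(x,r)\quad\forall t\in[r,\ell_0],\qquad(r/\ell_0)^\kappa\le H\omega(x,r)\le1 .
\end{equation}
Define $\ell\in[r,\ell_0]$ by $(r/\ell)^\kappa=H\omega(x,r)$. Then $|w(x+\ell\xi)|\le(|\xi|+r/\ell)^\kappa$ for $\xi\in B$. Since $\kappa+\sigma<m+1$, Lemma~\ref{lem:poly} provides a polynomial $Q$ of degree at most $m$ with
\begin{equation}\label{eq:apx}
\sup_{B_r(x)}|w-Q|\le C\,[H\omega(x,r)]^{1+\eta}.
\end{equation}

\emph{Step 3.} Polynomials of degree at most $m$ satisfy $\sup_{B_{\vartheta r}(x)}|Q|\ge c_m\vartheta^m\sup_{B_r(x)}|Q|$ for $\vartheta\in(0,1)$. Fix $\vartheta$ with $c_m\vartheta^m\ge2\vartheta^\kappa$, and set $H=2\vartheta^{-\kappa}$.

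Since $\psi(x_0,r)\to\infty$ as $r\to0$, there are arbitrarily small $r_0$ with $\psi(x_0,r_0)=\max_{[r_0,\ell_0]}\psi(x_0,\cdot)\ge2\ell_0^{-\kappa}$. For $x$ in a neighborhood $\mathcal N$ of $x_0$, continuity gives $\psi(x,r_0)\ge\ell_0^{-\kappa}$ and $\psi(x,\cdot)\le2\psi(x,r_0)$ on $[r_0,\ell_0]$. We may also take $\omega(x,r_0)$ as small as we wish.

Let $r_i=\vartheta^ir_0$. If $\psi(x,r_0)\le\dots\le\psi(x,r_i)$, then \eqref{eq:good} holds with $r=r_i$, and \eqref{eq:apx} gives
\begin{equation}\label{eq:doubling}
\omega(x,r_{i+1})\ge\big[c_m\vartheta^m-CH^{1+\eta}\omega(x,r_0)^\eta\big]\omega(x,r_i)\ge\vartheta^\kappa\omega(x,r_i).
\end{equation}
This says that $\psi(x,r_{i+1})\ge\psi(x,r_i)$. By induction, \eqref{eq:apx} with $r=r_i$ and \eqref{eq:doubling} hold for all $i$ and all $x\in\mathcal N$. In particular, every zero in $\mathcal N$ has order at most $m$. By compactness, the orders are bounded.

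\emph{Step 4.} Let $m$ now bound all the orders, and cover the zero set by finitely many neighborhoods $\mathcal N$. Put $\mathcal V(T)=|\{|w|\le T\}|$. Let $T$ be small and let $|w(x)|\le T^{1+\eta}$. Then $x$ lies in one of the neighborhoods, and $\omega(x,r_0)>T$. Let $i$ be the first index with $\omega(x,r_i)\le T$, and set $B_x=B_{r_i}(x)\subset\{|w|\le T\}$.

By \eqref{eq:doubling}, $\omega(x,r_i)\ge\vartheta^\kappa T$. The polynomial in \eqref{eq:apx} thus satisfies $|w-Q|\lesssim T^{1+\eta}$ on $B_x$ and $\sup_{B_x}|Q|\gtrsim T$. The Remez inequality \cite{BG} states that
\[
\big|\{y\in B_x:|Q(y)|\le\epsilon\sup\nolimits_{B_x}|Q|\}\big|\le C\epsilon^{1/m}|B_x| .
\]
Hence $|\{|w|\le T^{1+\eta}\}\cap B_x|\lesssim T^{\eta/m}|B_x|$, and the Besicovitch covering theorem yields
\[
\mathcal V(T^{1+\eta})\le CT^{\eta/m}\,\mathcal V(T).
\]
Given $0<\varsigma<1/m$, choose $T_0$ so small that $CT^{\eta/m}\le T^{\eta\varsigma}$ for $T\le T_0$. Then $T^{-\varsigma}\mathcal V(T)$ does not increase when $T$ is replaced by $T^{1+\eta}$. It is bounded on $[T_0^{1+\eta},T_0]$, and therefore on $(0,T_0]$.
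\end{proof}

\section{The optimal control problem}\label{sec:ocp}

Define
\[
\Phi(t):=\min\big\{\beta,\max\{\alpha,-\lambda^{-1}\operatorname{sign}(t)(|t|-\mu)_+\}\big\}.
\]
This function is nonincreasing and $\lambda^{-1}$-Lipschitz, and it vanishes exactly on $[-\mu,\mu]$. We call $\bar q$ \emph{stationary} if there are $\bar u,\bar p\in\Hs\cap L^\infty(\Omega)$ with
\begin{equation}\label{eq:kkt}
\bar u=\G\big(\bar q-a(\cdot,\bar u)\big),\qquad\bar p=\G\big(\partial_uL(\cdot,\bar u)-\partial_ua(\cdot,\bar u)\bar p\big),\qquad\bar q=\Phi(\bar p).
\end{equation}
Under (A), every local solution of \eqref{eq:J}--\eqref{eq:state} is stationary \cite[Theorems 4.4 and 4.5]{BFOQ}.

\begin{theorem}[structure of the switching sets]\label{thm:switch}
Assume {\rm(A)} and {\rm(B)}, and let $\bar q$ be stationary. For every $c\neq0$, the set $\{\bar p=c\}$ has measure zero, and $\bar p-c$ has bounded order on it. Let $m$ be the largest order of $|\bar p|-\mu$ at one of its zeros, with $m=1$ if there is none. Then \eqref{eq:structure} holds.
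\end{theorem}

\begin{proof}
By (A) and (P.1), $\bar u$ and $\bar p$ are continuous in $\R^d$. Apply Theorem~\ref{thm:ucp} with
\[
\mathbf v=(\bar p,\bar u),\quad\mathbf F(x,p,u)=\big(\partial_uL(x,u)-\partial_ua(x,u)p,\ \Phi(c)-a(x,u)\big),\quad\mathbf f=\big(0,\Phi(\bar p)-\Phi(c)\big),
\]
and $\Lambda=\lambda^{-1}$. The choices $c=\pm\mu$ give \eqref{eq:structure}.
\end{proof}

We call $m$ the \emph{order of contact} of $\bar q$.

\begin{remark}[strict complementarity]
The sets where $\bar p$ equals $\pm\mu$, $\mu-\lambda\alpha$, or $-\mu-\lambda\beta$ are null. Strict complementarity is thus automatic under (A) and (B). The critical cone of \cite[section 4.3]{BFOQ} then reduces to the linear space of $L^2$ functions that vanish where $\bar q\in\{\alpha,0,\beta\}$.
\end{remark}

\section{Discretization of the optimal control problem}\label{sec:fem}

\subsection{Finite element discretization}

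From now on, $\Omega$ is a Lipschitz polytope and $\{\mathscr T_h\}$ is a family of conforming, shape regular, quasi-uniform simplicial meshes. Let $\mathbb V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$. Let $I_h$ be the nodal interpolant and $\Pi_h$ the $\A$-orthogonal projection onto $\mathbb V_h$. We set $E_h=\mathrm{Id}-\Pi_h$ and $\G_h=\Pi_h\G$.

To treat both schemes at once, we let $P_h$ be the identity for the semidiscrete scheme and the elementwise average for the fully discrete one. By \cite[Theorems 3.1 and 3.2]{BFOQ} with $a=0$, which rest on \cite{BLN}, and by duality,
\begin{equation}\label{eq:global}
\|(\G-\G_h)f\|+\|(\G-P_h\G_h)f\|\lesssim h^{2\gamma-}\|f\|,\qquad\|E_hv\|\lesssim h^{\gamma-}\|E_hv\|_s .
\end{equation}

We need three further tools. First, if $\xi$ is supported in a fixed compact subset of $\Omega$, a Cl\'ement interpolant $J_h\xi\in\mathbb V_h$ enlarges the support by $O(h)$ and satisfies
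\begin{equation}\label{eq:clement}
\|\xi-J_h\xi\|_s\lesssim h^{t-s}\|\xi\|_{H^t(\R^d)},\qquad s\le t\le2 .
\end{equation}
Second, for $\psi\in C^2(\bar\Omega)$ and $v_h\in\mathbb V_h$, elementwise interpolation and an inverse estimate give
\begin{equation}\label{eq:super}
\|\psi v_h-I_h(\psi v_h)\|_s\lesssim h^{2-s}\|v_h\|_{H^1(\Omega)}\lesssim h\|v_h\|_s .
\end{equation}
Third, for $\chi\in C_0^\infty(\R^d)$ and $e\in\Hs$, expanding the square shows that
\begin{equation}\label{eq:ims}
\|\chi e\|_s^2=\A(e,\chi^2e)+\mathcal C_\chi(e),\qquad\mathcal C_\chi(e):=\frac{C(d,s)}2\iint\frac{(\chi(x)-\chi(y))^2e(x)e(y)}{|x-y|^{d+2s}}\,dx\,dy .
\end{equation}
By Schur's test, $|\mathcal C_\chi(e)|\le C_\chi\|e\|^2$.

Away from the boundary, the Galerkin error is smooth up to a term of higher order.

\begin{lemma}[interior splitting of the error]\label{lem:interior}
For every open $D\Subset\Omega$ there is $\Psi\in C^\infty(\R^d)$ with the following property. Let $v\in\Hs\cap H^{1+s}_{\rm loc}(\Omega)$, $e=E_hv$, and $t\in(0,1]$. If $|(e,g)|\lesssim h^t\|g\|_{C^3(\bar\Omega)}$ for all $g\in C^3(\bar\Omega)$, then
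\[
\|\Psi*e\|_{C^1(\bar\Omega)}\lesssim h^t,\qquad\|e-\Psi*e\|_{L^2(D)}\lesssim h^{t+s-}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be a smooth radial cutoff that equals $1$ near the origin and is supported in a ball of radius less than $\operatorname{dist}(D,\partial\Omega)$. Then $(-\Delta)^s(\zeta\mathfrak g_{2s})=\delta_0-\Psi$, where $\Psi$ is smooth, even, and integrable. The first estimate follows at once from the hypothesis.

Call $\tau\in[0,t]$ \emph{admissible} if $\|\chi e\|_s\lesssim h^\tau$ for every $\chi\in C_0^\infty(\Omega)$. The value $0$ is admissible. Let $\tau$ be admissible, let $\xi\in\Hs$ be supported in a fixed compact set $X\subset\Omega$, and take $\chi=1$ near $X$. On $X$, the function $(-\Delta)^s((1-\chi)e)$ is the integral of $e$ against a smooth kernel, so it is $O(h^t)$. Consequently,
\begin{equation}\label{eq:res}
|\A(e,\xi)|\lesssim h^\tau\|\xi\|_s .
\end{equation}

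For $g\in L^2(D)$, the function $\xi=(\zeta\mathfrak g_{2s})*g$ has compact support in $\Omega$, and $\|\xi\|_{H^{2s}(\R^d)}\lesssim\|g\|$. Galerkin orthogonality gives $(e-\Psi*e,g)=\A(e,\xi-J_h\xi)$. By \eqref{eq:res} and \eqref{eq:clement}, for every $D\Subset\Omega$,
\begin{equation}\label{eq:dual}
\|e-\Psi*e\|_{L^2(D)}\lesssim h^{\tau+s},\qquad\|e\|_{L^2(D)}\lesssim h^{\tau+s}+h^t .
\end{equation}

We now estimate the two terms in \eqref{eq:ims} for $\chi\in C_0^\infty(\Omega)$. Subtract $J_h(\chi^2v)-I_h(\chi^2\Pi_hv)\in\mathbb V_h$ from $\chi^2e$. Then \eqref{eq:clement}, \eqref{eq:super}, and \eqref{eq:res} give $|\A(e,\chi^2e)|\lesssim h^{1+\tau}$. Next, take $\tilde\chi\in C_0^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\chi$, and split $e=\tilde\chi e+(1-\tilde\chi)e$ in $\mathcal C_\chi(e)$. The term quadratic in $(1-\tilde\chi)e$ vanishes, and in the mixed terms $(1-\tilde\chi)e$ meets a smooth kernel. Thus
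\[
|\mathcal C_\chi(e)|\lesssim\|\tilde\chi e\|^2+h^t\|\tilde\chi e\|\lesssim h^{2\tau+2s}+h^{2t}.
\]
Hence $\min\{t,\tau+s,(1+\tau)/2\}$ is admissible. By iteration, every $\tau<t$ is admissible, and \eqref{eq:dual} finishes the proof.
\end{proof}

\subsection{Error estimates}

Local solutions of the two schemes of \cite[sections 5 and 6]{BFOQ} satisfy
\begin{equation}\label{eq:kkth}
\bar u_h=\G_h\big(\bar q_h-a(\cdot,\bar u_h)\big),\quad\bar p_h=\G_h\big(\partial_uL(\cdot,\bar u_h)-\partial_ua(\cdot,\bar u_h)\bar p_h\big),\quad\bar q_h=\Phi(P_h\bar p_h).
\end{equation}
We consider families of solutions of \eqref{eq:kkth} with
\begin{equation}\label{eq:H}
\|\bar u_h\|_{L^\infty(\Omega)}\lesssim1,\qquad\|\bar u-\bar u_h\|+\|\bar p-\bar p_h\|\lesssim h^{2\gamma-}.
\end{equation}
The first condition is a hypothesis of \cite{BFOQ}. Given the first, the second follows from \cite[Theorems 3.2, 5.3, 5.7, and 6.2]{BFOQ} for discrete local solutions that converge in $L^2(\Omega)$ to a local solution satisfying the second order sufficient condition of \cite[Theorem 4.7]{BFOQ}.

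\begin{theorem}[error bound for the support]\label{thm:upper}
Assume {\rm(A)} and {\rm(B)}. Let $\bar q$ be stationary with order of contact $m$, and let \eqref{eq:kkth} and \eqref{eq:H} hold. Then
\[
|\Delta_h|\lesssim h^{2\gamma/m-}.
\]
If $a$ does not depend on $u$ and $L=\frac12(u-u_\Omega)^2$, the first condition in \eqref{eq:H} is not needed.
\end{theorem}

\begin{proof}
\emph{Step 1.} The right-hand sides in \eqref{eq:kkt} are locally Lipschitz functions of $(x,\bar u,\bar p)$. Iterating (P.3) shows that $\bar u,\bar p\in C^t_{\rm loc}(\Omega)$ for all $t<1+2s$. In particular, both are locally Lipschitz and belong to $H^{1+s}_{\rm loc}(\Omega)$. Put
\[
Y_h:=|\bar u_h-\bar u|+|\bar p_h-\bar p|+|P_h\bar p_h-\bar p| .
\]
By \eqref{eq:H} and \eqref{eq:global}, $\|Y_h\|\lesssim h^{2\gamma-}$. Let $v=\G f$ be $\bar u$ or $\bar p$, and let $v_h=\G_hf_h$ be its discrete counterpart. Then $|f_h-f|\lesssim Y_h$ pointwise. This is the only use of the uniform bound on $\bar u_h$, and in the linear--quadratic case it holds without that bound. For $P\in\{\mathrm{Id},P_h\}$, we write
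\begin{equation}\label{eq:split}
Pv_h-v=\G(f_h-f)+(P\G_h-\G)(f_h-f)-PE_hv+(Pv-v).
\end{equation}

\emph{Step 2.} Say that a family of functions is of \emph{type} $\mathfrak r\in[2,\infty]$ if, on every $D\Subset\Omega$, it can be written as $b_h+r_h$ with
\[
\|b_h\|_{L^{\mathfrak r}(D)}\lesssim h^{2\gamma-},\qquad\|r_h\|_{L^2(D)}\lesssim h^{3\gamma-}.
\]
This property is preserved by sums and by pointwise domination. The last three terms in \eqref{eq:split} are of type $\infty$. This follows, respectively, from \eqref{eq:global}, from Lemma~\ref{lem:interior} with any $t<2\gamma$, and from the local Lipschitz continuity of $v$.

The family $Y_h$ is of type $2$. Suppose that it is of type $\mathfrak r$, and let $D\Subset D'\Subset\Omega$. By (P.1), $\G(1_{\Omega\setminus D'}Y_h)\lesssim\|Y_h\|$ on $D$. Applying Young's inequality to $\G(1_{D'}Y_h)$, we see that $\G Y_h$ is of type $\mathfrak r'$ whenever $0\le1/\mathfrak r-1/\mathfrak r'<2s/d$. By \eqref{eq:split}, so is $Y_h$. After finitely many steps, $Y_h$ is of type $\infty$.

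\emph{Step 3.} On $\Delta_h$, the number $\mu$ lies between $|\bar p|$ and $|P_h\bar p_h|$, so $||\bar p|-\mu|\le Y_h$. Choose $D\Subset\Omega$ containing $\{|\bar p|\ge\mu/2\}$. Then $|\Delta_h\setminus D|\lesssim\|Y_h\|^2\lesssim h^{4\gamma-}$. Write $Y_h=b_h+r_h$ on $D$ as in Step 2, and let $T=h^{2\gamma-\varepsilon}$ with $\varepsilon>0$ small. For small $h$,
\[
\Delta_h\cap D\subset\{||\bar p|-\mu|\le2T\}\cup\{|r_h|>T\}.
\]
By Theorem~\ref{thm:switch} and Chebyshev's inequality, $|\Delta_h\cap D|\lesssim T^{1/m-}+h^{2\gamma}$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

In this section $\Omega$ is a convex polytope, $\delta(x)=\operatorname{dist}(x,\R^d\setminus\Omega)$, and $\phi:=\G1$. By (P.2), $\phi$ is analytic in $\Omega$. We show that the Galerkin method underestimates $\phi$ in the interior by an amount comparable to $h$, outside a small set. An adjoint state that behaves like $-\phi$ at the boundary is therefore pushed upward, and it crosses the threshold wherever it is close enough to $\mu$.

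\subsection{The sign of the Galerkin error}

Let $\W$ be the space of all $v\in C^3(\Omega)$ such that
\[
\|v\|_\W:=\max_{0\le j\le3}\ \sup_\Omega\delta^{j-s}|\nabla^jv|<\infty
\]
and $v/\delta^s$ has a limit $\tr v(z)$ at almost every $z\in\partial\Omega$. Put $M(v):=\limsup_{\delta(x)\to0}\max_{j\le3}\delta^{j-s}|\nabla^jv|$.

The operator $\G:C^3(\bar\Omega)\to\W$ is bounded. The norm bound is \cite[Propositions 1.1 and 1.4]{RS14}, valid on Lipschitz domains with the exterior ball condition. The limit exists in the relative interior of each facet, since $\G g/\delta^s$ is locally H\"older continuous up to a flat piece of the boundary for bounded $g$ \cite{RS16}. Comparison with the explicit solution in inscribed balls shows that $\phi>0$ in $\Omega$, and that $\phi\simeq\delta^s$ near each relative interior point of a facet.

\begin{lemma}[energy of the boundary layer]\label{lem:layer}
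Every $v\in\W$ belongs to $\Hs$ and satisfies
\[
\|E_hv\|_s^2\lesssim h\|v\|_\W^2,\qquad\limsup_{h\to0}h^{-1}\|E_hv\|_s^2\lesssim M(v)^{4/3}\int_{\partial\Omega}|\tr v|^{2/3},
\]
with constants independent of $v$. Moreover, $\|E_h\phi\|_s^2\gtrsim h$ for small $h$.
\end{lemma}

\begin{proof}
Let $\varrho=\min\{\delta,h\}$. For $\xi\in H^1_{\rm loc}(\Omega)$ we have
\[
\|\xi\|_s^2\lesssim\int_\Omega\big(\varrho^{-2s}\xi^2+\varrho^{2-2s}|\nabla\xi|^2\big)dx .
\]
Indeed, for pairs with $2|x-y|\ge\max\{\varrho(x),\varrho(y)\}$ we use $(\xi(x)-\xi(y))^2\le2\xi(x)^2+2\xi(y)^2$. For the other pairs we integrate $\nabla\xi$ along the segment, on which $\varrho$ varies by a bounded factor.

Take $\xi=v-I_hv$. Let $\omega=\max_{j\le2}\delta^{j-s}|\nabla^jv|$, and let $\omega_h(x)$ be its supremum over the points of $\Omega$ within distance $h$ of $x\in\Omega$. On a simplex at distance at least $h$ from $\partial\Omega$, we have $|\xi|+h|\nabla\xi|\lesssim h^2\delta^{s-2}\omega_h$. On the other simplices, $\varrho\simeq\delta$ and $|\xi|+\delta|\nabla\xi|\lesssim\delta^s\omega_h$, where the bound on $I_hv$ uses the concavity of $\delta^s$. Every $x\in\Omega$ equals $z+\delta(x)\mathbf n(z)$, with $z$ in a facet and $\mathbf n$ the inner normal. Hence
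\[
\|E_hv\|_s^2\lesssim\int_\Omega\Big(1+\frac\delta h\Big)^{2s-4}\omega_h^2\,dx\le h\int_{\partial\Omega}\int_0^\infty(1+t)^{2s-4}\omega_h(z+ht\mathbf n)^2\,dt\,dz .
\]
This proves the first bound. Interpolation between $C^0$ and $C^3$ on the balls $B_{\delta(x)/2}(x)$ gives $\limsup_{x\to z}\omega(x)\lesssim|\tr v(z)|^{1/3}M(v)^{2/3}$. The second bound then follows from the reverse Fatou lemma.

Let $e=E_h\phi$. Since $\Omega$ is convex, the pairs with one point outside $\Omega$ give $\|e\|_s^2\gtrsim\int_\Omega e^2\delta^{-2s}$. Near a relative interior point of a facet, $\delta$ is affine and $c\le\phi/\delta^s\le C$. This region contains at least a constant times $h^{1-d}$ simplices $T$ with a face on $\partial\Omega$. On each of them, $\Pi_h\phi=b\delta$ for some $b\in\R$, so that $e/\delta^s=\phi/\delta^s-b\delta^{1-s}$.

Let $\delta_T=\max_T\delta$. If $b(\delta_T/2)^{1-s}\ge2C$, then $|e|/\delta^s\ge C$ where $\delta>\delta_T/2$. Otherwise $e/\delta^s\ge c/2$ where $\delta<\epsilon\delta_T$, with $\epsilon=\epsilon(c,C,s)>0$. In both cases $\int_Te^2\delta^{-2s}\gtrsim h^d$. Summing over $T$ completes the proof.
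\end{proof}

\begin{lemma}[sign of the interior error]\label{lem:sign}
For every open $D\Subset\Omega$ there are constants $0<c_D\le C_D$ with the following property. If $v\in\W$ and $\tr v=\tr\phi$, then, for small $h$,
\[
P_hE_hv=b_h+r_h\ \text{ in }D,\qquad c_Dh\le b_h\le C_Dh,\qquad\|r_h\|_{L^2(D)}\lesssim h^{1+s-}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} For $\xi\in\W$, Lemma~\ref{lem:layer} gives
\[
|(E_h\xi,g)|=|\A(E_h\xi,E_h\G g)|\lesssim h^{1/2}\|E_h\xi\|_s\|g\|_{C^3(\bar\Omega)}.
\]
So Lemma~\ref{lem:interior} applies with $t=1$ to both $v$ and $\phi$, on an open set $D'$ with $D\Subset D'\Subset\Omega$. We set $b_h=P_h(\Psi*E_hv)$, which gives the bound on $r_h$. Since $\tr(v-\phi)=0$, we have $\|E_h(v-\phi)\|_s=o(h^{1/2})$. Thus $\Psi*E_h(v-\phi)=o(h)$ uniformly.

Let $e=E_h\phi$. The family $h^{-1}\Psi*e$ is bounded in $C^1(\bar\Omega)$, which gives the upper bound on $b_h$. Each of its uniform limits is also the $L^2(D')$ limit of $h^{-1}e$ along the same sequence. As $\phi$ is positive and continuous, the lower bound on $b_h$ follows once we prove
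\begin{equation}\label{eq:pos}
\liminf_{h\to0}h^{-1}(e,g)\ge c\,(\phi,g)\qquad\text{for all }0\le g\in C_0^\infty(\Omega),
\end{equation}
with $c>0$ independent of $g$.

\emph{Step 2.} Let $k_0=C(d,s)\operatorname{diam}(\Omega)^{-d-2s}$ and $\tau=k_0(\phi,g)/(1+k_0\int\phi)$. We claim that $\G g\ge\tau\phi$. An inequality of this form is due to Kulczycki \cite{Kulczycki}; here is a short proof. Put $\xi=\tau\phi-\G g$. Since $\int\G g=(\phi,g)$, we have $k_0\int\xi_-\ge-k_0\int\xi=\tau$. Therefore
\[
\tau\int\xi_+\ge\A(\xi,\xi_+)\ge\|\xi_+\|_s^2+k_0\int\xi_+\int\xi_-\ge\|\xi_+\|_s^2+\tau\int\xi_+ ,
\]
and $\xi_+=0$.

\emph{Step 3.} Let $\bar g=\max g$. Since $\tau\phi\le\G g\le\bar g\phi$, we can write $\tr\G g=(\tau+b^2)\tr\phi$ with $b$ measurable and $0\le b\le\bar g^{1/2}$. Choose $\chi\in C_0^\infty(\R^d)$ with $0\le\chi\le\bar g^{1/2}$, and set $\psi=\tau+\chi^2$. The quantity $M(\G g-\psi\phi)$ is bounded independently of $\chi$, because each derivative of $\psi$ comes with an extra factor $\delta$. Given $\varepsilon>0$, we can thus take $\chi$ so close to $b$ in $L^1(\partial\Omega)$ that Lemma~\ref{lem:layer} gives $\|E_h(\G g-\psi\phi)\|_s\le\varepsilon h^{1/2}$ for small $h$.

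Galerkin orthogonality yields
\[
(e,g)=\A(e,\psi e)+\A\big(e,E_h(\psi\Pi_h\phi)\big)+\A\big(e,E_h(\G g-\psi\phi)\big).
\]
The second term is $O(h^{3/2})$ by \eqref{eq:super}. The third has modulus at most $C\varepsilon h$. By \eqref{eq:ims}, the first is at least $\tau\|e\|_s^2-C_\chi\|e\|^2$, and $\|e\|^2=o(h)$ by \eqref{eq:global}. Since $\|e\|_s^2\gtrsim h$ and $\varepsilon$ is arbitrary, \eqref{eq:pos} follows.
\end{proof}

\subsection{A family of control problems}

Let $\phi_*=\max\phi$, and let $\Theta\in C^\infty(\R)$ satisfy
\begin{equation}\label{eq:Theta}
\Theta(0)=\Theta''(0)=0,\qquad\Theta'(0)=-1,\qquad\Theta>-\mu\ \text{ on }[0,\phi_*].
\end{equation}
We define $\bar u=0$, $\bar p=\Theta(\phi)$, $\bar q=\Phi(\bar p)$, and the data
\begin{equation}\label{eq:data}
a(x,u)=\bar q(x),\qquad L(x,u)=\tfrac12(u-u_\Omega(x))^2,\qquad u_\Omega=-(-\Delta)^s\bar p\ \text{ in }\Omega .
\end{equation}
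By the chain rule, $\bar p\in\W$ and $\tr(-\bar p)=\tr\phi$. By (P.2), $u_\Omega$ is smooth in $\Omega$, and it is analytic if $\Theta$ is.

The target is also bounded. Indeed,
\[
(-\Delta)^s\bar p(x)=\Theta'(\phi(x))-C(d,s)\int_{\R^d}\frac{\Theta(\phi(y))-\Theta(\phi(x))-\Theta'(\phi(x))(\phi(y)-\phi(x))}{|x-y|^{d+2s}}\,dy .
\]
Since $\Theta''(0)=0$, the numerator is bounded in modulus by a multiple of $(\phi(x)+\phi(y))|\phi(x)-\phi(y)|^2$. This is $O(\delta(x)^{3s-2}|x-y|^2)$ for $|x-y|<\delta(x)/2$, and $O(\min\{1,|x-y|^{3s}\})$ otherwise.

Thus (A) and \eqref{eq:kkt} hold. The reduced problem and both of its discretizations are strongly convex. So $\bar q$ and $\bar q_h$ are their unique solutions, and the second order condition of \cite{BFOQ} is satisfied.

\begin{proposition}[location of the discrete support]\label{pro:support}
For every open $D_0\Subset\Omega$ there is $\epsilon_0>0$, independent of $\Theta$ and $\lambda$, with the following property. Suppose that $Z:=\{\bar p\ge\mu\}$ is a nonempty subset of $D_0$ and that
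\begin{equation}\label{eq:small}
\sup_Z|\nabla\bar p|+\lambda^{-1}\|\G^21_Z\|_{L^\infty(\Omega)}<\epsilon_0 .
\end{equation}
Then there are $c,C>0$ and sets $N_h$ with $|N_h|\lesssim h^{2\gamma-}$ such that, for small $h$,
\[
\{\bar p>\mu-ch\}\setminus N_h\ \subset\ \{\bar q_h\ne0\}\ \subset\ \{\bar p>\mu-Ch\}\cup N_h .
\]
\end{proposition}

\begin{proof}
Since $Z$ is compact, \eqref{eq:small} remains true with $Z$ replaced by some open set $D$ with $Z\subset D\subset D_0$. Outside $D$ we have $|\bar p|\le\mu-c_1$ for some $c_1>0$. Let $z_h=\bar q_h-\bar q$. By \eqref{eq:kkth} and \eqref{eq:data}, $\bar u_h=\G_hz_h$ and $\bar p_h=\G_h^2z_h+\Pi_h\bar p$. Therefore
\begin{equation}\label{eq:y}
y_h:=P_h\bar p_h-\bar p=P_h\G_h^2z_h+P_hE_h(-\bar p)+(P_h\bar p-\bar p).
\end{equation}

\emph{Step 1.} Let $\tilde q_h=\Phi(P_h\Pi_h\bar p)$. We use that $\Phi$ is nonincreasing and $\lambda^{-1}$-Lipschitz, that $P_h$ fixes $\bar q_h-\tilde q_h$, and that $\G_h^2$ is positive semidefinite. This gives
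\[
\lambda\|\bar q_h-\tilde q_h\|^2\le-(\bar q_h-\tilde q_h,\G_h^2z_h)\le-\big(\bar q_h-\tilde q_h,\G_h^2(\tilde q_h-\bar q)\big).
\]
Hence $\|z_h\|\lesssim\|\tilde q_h-\bar q\|$. Lemma~\ref{lem:layer} and \eqref{eq:global} give $\|E_h\bar p\|\lesssim h^{1/2+\gamma-}$. The same bound holds for $\|P_h\bar p-\bar p\|$, since $|P_h\bar p-\bar p|\lesssim h(\delta+h)^{s-1}$. Thus
\begin{equation}\label{eq:zy}
\|z_h\|+\|y_h\|+\|\bar u_h-\bar u\|+\|\bar p_h-\bar p\|\lesssim h^{1/2+\gamma-}.
\end{equation}
At points outside $D$ where $\bar q_h\ne0$, we have $|y_h|\ge c_1$. As the controls are bounded, it follows that
\begin{equation}\label{eq:out}
|\{\bar q_h\neq0\}\setminus D|+\|z_h\|_{L^1(\Omega\setminus D)}\lesssim h^{1+2\gamma-}.
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{eq:feedback}
\|(P_h\G_h^2-\G^2)z_h\|\lesssim h^{2\gamma-}\|z_h\|\lesssim h^{1+\gamma-}.
\end{equation}
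The first inequality follows from \eqref{eq:global}. For $s\ge\frac14$, the second follows from \eqref{eq:zy}.

For $s<\frac14$, we use \cite[Theorem 2.1]{LW}. For $s<\frac12$, a Lipschitz domain with the uniform exterior ball condition, and quasi-uniform meshes, it states that
\[
\|\Pi_hv\|_{L^\infty(\Omega)}\lesssim(1+|\log h|)\|v\|_{L^\infty(\Omega)}\qquad\forall v\in\Hs\cap L^\infty(\Omega).
\]
Applied to $\bar p-I_h\bar p=O(h^s)$, it shows that $\Pi_h\bar p\to\bar p$ uniformly. So $\tilde q_h=\bar q=0$ outside $D$ for small $h$. Lemma~\ref{lem:sign} then gives $\|z_h\|\lesssim\|P_h\Pi_h\bar p-\bar p\|_{L^2(D)}\lesssim h$, which proves \eqref{eq:feedback}.

\emph{Step 3.} Write $z_h=V_hy_h$ with $|V_h|\le\lambda^{-1}$, and define $\mathcal K_hy=1_D\G^2(1_DV_hy)$. The kernel of $\G^2$ is symmetric and nonnegative. By Schur's test, $\mathcal K_h$ has norm at most $\epsilon_0$ on $L^1(D)$, $L^2(D)$, and $L^\infty(D)$. Also, $|P_h\bar p-\bar p|\le\epsilon_0h$ in $D$ for small $h$.

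Let $c_0$ and $C_0$ be the constants of Lemma~\ref{lem:sign} for $D_0$. That lemma, together with \eqref{eq:y}, \eqref{eq:out}, and \eqref{eq:feedback}, gives $(\mathrm{Id}-\mathcal K_h)y_h=\tilde b_h+r_h'+r_h''$ in $D$, where
\[
(c_0-\epsilon_0)h\le\tilde b_h\le(C_0+\epsilon_0)h,\qquad\|r_h'\|_{L^2(D)}\lesssim h^{1+\gamma-},\qquad\|r_h''\|_{L^1(D)}\lesssim h^{1+2\gamma-}.
\]
If $\epsilon_0$ is small in terms of $c_0$ and $C_0$, the Neumann series shows that $c_0h/2\le(\mathrm{Id}-\mathcal K_h)^{-1}\tilde b_h\le2C_0h$. Applying Chebyshev's inequality to the other two terms, we obtain
\[
c_0h/4\le y_h\le3C_0h
\]
in $D$, outside a set of measure $\lesssim h^{2\gamma-}$. At such points $P_h\bar p_h>\bar p>-\mu$, so $\bar q_h\ne0$ if and only if $\bar p+y_h>\mu$. Since $\{\bar p>\mu-3C_0h\}\subset D$ for small $h$, the assertion follows from this and \eqref{eq:out}.
\end{proof}

\subsection{Lower bounds}

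We can now prove the main result of this section.

\begin{theorem}[lower bounds for the support]\label{thm:lower}
Let $\Omega$ be a convex polytope, and let $s\in(0,1)$, $\mu>0$, and $\alpha<0<\beta$. Let $L=\frac12(u-u_\Omega)^2$. The following statements hold for both schemes and all sufficiently small $h$.
\begin{itemize}
\item[(i)] Let $\lambda>0$ and $a=0$, and let $m>1/(2\gamma)$ be even. There is a bounded analytic target for which the order of contact is $m$ and
\[
|\Delta_h|\simeq h^{1/m}.
\]
\item[(ii)] Let $\lambda>0$ and $a=0$, and let $\varpi(h)\to0$ as $h\to0$. There is a bounded target in $C^\infty(\Omega)$ for which $\{|\bar p|=\mu\}$ is a null set and $|\Delta_h|\ge\varpi(h)$.
\item[(iii)] Let $\varepsilon>0$, and let $\lambda$ be sufficiently large. There are a bounded target in $C^\infty(\Omega)$ and a function $a=a(x)\in C_0^\infty(\Omega)$ for which
\[
0<|\{\bar q\neq0\}|<\varepsilon,\qquad|\{\bar q_h\ne0\}|>|\Omega|-\varepsilon .
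\]
\end{itemize}
\end{theorem}

\begin{proof}
By Sard's theorem, $\phi$ has a regular value $t_0\in(0,\phi_*)$. Then $\Sigma=\{\phi=t_0\}$ is a nonempty compact hypersurface, and $|\{|\phi-t_0|<r\}|\simeq r$ for small $r$.

For (i) and (ii), we take $\Theta$ as in \eqref{eq:Theta} with $\Theta(t_0)=\mu$ and $\Theta<\mu$ on the rest of $[0,\phi_*]$. Then $\bar q=0$, so $a=0$ in \eqref{eq:data} and $\Delta_h=\{\bar q_h\ne0\}$. Moreover, $Z=\Sigma$, and the left-hand side of \eqref{eq:small} vanishes for every $\lambda$.

(i) Start with a smooth profile of this kind for which $\mu-\Theta$ has a zero of order exactly $m$ at $t_0$. Approximate it in $C^m[0,\phi_*]$ by a polynomial, and correct this by Hermite interpolation so that the $2$-jet at $0$ and the $m$-jet at $t_0$ are unchanged. A sufficiently close approximation retains all the stated properties. The target is then analytic, the order of contact is $m$, and $|\{\bar p>\mu-t\}|\simeq t^{1/m}$ for small $t$. Since $1/m<2\gamma$, Proposition~\ref{pro:support} gives the assertion.

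(ii) After enlarging $\varpi$, we may assume that it is continuous and strictly increasing, with $\varpi(0)=0$ and $\varpi(h)\ge h^\gamma$. Choose $\mu-\Theta$ so flat at $t_0$ that, for small $h$, $\mu-\Theta(t)\le h^2$ whenever $|t-t_0|\le\varpi(h)^{1/2}$. Proposition~\ref{pro:support} then gives $|\Delta_h|\ge c\,\varpi(h)^{1/2}-Ch^\gamma\ge\varpi(h)$.

(iii) The set $\{\phi=\phi_*\}$ is null by analyticity. We can thus choose $0<t_1<t_2<\phi_*$ with $|\Omega\cap\{\phi<t_1\}|<\varepsilon/2$ and $|\{\phi>t_2\}|<\varepsilon$. Let $\vartheta\in C^\infty(\R)$ vanish for $t\le t_2$ and be positive for $t>t_2$. Take $\Theta$ as in \eqref{eq:Theta} with
\[
\Theta<\mu\ \text{ on }[0,t_1),\qquad\Theta=\mu+\epsilon_1\vartheta\ \text{ on }[t_1,\phi_*].
\]
Then $Z=\{\phi\ge t_1\}\subset D_0:=\{\phi>t_1/2\}$. If $\lambda$ is large and $\epsilon_1>0$ is small, then \eqref{eq:small} holds and $\bar q=-\lambda^{-1}\epsilon_1\vartheta(\phi)\in C_0^\infty(\Omega)$. The exact control is nonzero precisely on $\{\phi>t_2\}$. By Proposition~\ref{pro:support}, the discrete control is nonzero on $Z\setminus N_h$, and $|N_h|\to0$.
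\end{proof}

\begin{remark}[sharpness]
By \eqref{eq:zy}, all these examples satisfy the $L^2$ error bounds in \eqref{eq:H}. Theorem~\ref{thm:upper} therefore applies to those in (i). For $s\ge\frac12$ and every even $m\ge2$, its exponent $1/m$ cannot be increased. Parts (ii) and (iii) show that (B) cannot be replaced by $C^\infty$ regularity, either in Theorem~\ref{thm:switch} or in Theorem~\ref{thm:upper}.
\end{remark}

\begin{remark}[nonzero controls]
In (i) and (ii) the exact control is zero, so the whole discrete support is spurious. An analytic example with $\bar q\neq0$ is obtained with $a=0$ and the linear cost $L=-u_\Omega u$. In that case $\bar p=\Theta(\phi)$ and $\bar p_h=\Pi_h\bar p$, whatever the controls are. Lemma~\ref{lem:sign}, applied near $\Sigma$, gives $|\Delta_h|\gtrsim h^{1/m}$ for even $m>1/(2\gamma)$, even if the polynomial $\Theta$ also crosses $\mu$ transversally at a second regular value of $\phi$.
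\end{remark}

\end{document}
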